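# Weak Supervision at the Information Limit: Instance-Optimal Estimation of the Label Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak supervision learns the class balance and the quality of labeling functions (LFs) from unlabeled votes. Existing finite-sample guarantees, such as the one for Firebolt, summarize a label model by a few worst-case quantities, so they cannot separate models of very different difficulty. We determine the estimation error of each individual model at each sample size. If $\rho$ is the positive rate and $\mathcal I$ is the Fisher information in suitable relative coordinates, the error is
$$\rho\sqrt{[(\mathrm{Id}+n\mathcal I)^{-1}]_{00}}.$$
One estimator attains this value on every model, and a two-point lower bound matches it on every model. Both bounds hold up to a factor polynomial in the number of parameters, $\log n$, and an overlap constant saying that no single source is conclusive. The class may be arbitrarily rare, and LFs may be arbitrarily weak, rarely active, and arbitrarily dependent within known blocks. No burn-in is needed.

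## 1 INTRODUCTION

Programmatic weak supervision replaces hand labeling with noisy rules called labeling functions (Ratner et al., 2016). A label model estimates how reliable each rule is and combines the votes. Firebolt (Kuang et al., 2022) also learns the class balance and class-specific accuracies, which matters most in imbalanced problems.

Such problems are nearly degenerate in several ways at once. Positives are rare, many rules seldom fire, and precise rules sit beside almost useless ones. Kuang et al. compress all of this into the smallest covariance entry $\omega_{\min}$ and prove an error bound of order $p^5/(\omega_{\min}^2\sqrt n)$ for $p$ LFs, once $n$ exceeds an unspecified threshold.

Better exponents would not tell us how hard a given problem is, because models with comparable $\omega_{\min}$ can have polynomially different sample complexities (Section 5). A minimax rate likewise describes only the hardest member of a class. The Cramér–Rao bound is specific to a model, but classical theory attains it only as $n\to\infty$ with the model held fixed.

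We show that a regularized Cramér–Rao bound describes the error at all sample sizes, uniformly over these degenerate models. Our contributions are as follows:

- We prove matching upper and lower bounds for each individual label model (Theorems 1 and 2). The gap between them does not depend on the class balance, coverages or accuracies, except through the overlap constant.
- We deduce a stronger form of the Firebolt guarantee under its own assumptions (Corollary 1).
- We evaluate the bound in closed form. Optimal estimation can require moments of order as high as $p$, and methods based on second and third moments then lose a power of $\rho$.

Related work, proofs and limitations appear in the appendix.

## 2 BACKGROUND

### 2.1 Labeling Functions and Blocks

Let $y\in\{-1,1\}$ be the hidden label and $\lambda\in\{-1,1\}^p$ the votes. Deleting $y$ from the dependency graph leaves $K$ connected components, which we call *blocks*. Blocks are independent given $y$. As in Firebolt, they are known and $K\ge3$.

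Write $Y=1\{y=1\}$, $\rho=\mathrm P(Y=1)\in(0,1/2]$, and $c_j=\mathrm{Cov}(Y,1\{\lambda_j=1\})$. An LF is better than random exactly when $c_j>0$, and its sensitivity is $\mathrm P(\lambda_j=1)+c_j/\rho$. The mean parameters $\mu^*$ consist of the observable moments $\mathbb E\lambda_j$ and $\mathbb E\lambda_j\lambda_k$, together with
$$\mathbb Ey=2\rho-1,\qquad \mathbb E[y\lambda_j]=(2\rho-1)\mathbb E\lambda_j+4c_j.\tag{1}$$
So the statistical problem is to estimate $(\rho,c)$.

### 2.2 The Firebolt Guarantee

Let $\sigma^2=\rho(1-\rho)$, $Z=(Y-\rho)/\sigma$ and $\gamma=\mathbb EZ^3\ge0$. Let $f_1,f_2,f_3$ be centered functions of three different blocks, with $\mathbb E[f_a\mid Y]=\chi_aZ$. Then, for $a\neq b$ (Parisi et al., 2014; Jaffe et al., 2015),
$$\mathbb Ef_af_b=\chi_a\chi_b,\quad \mathbb Ef_1f_2f_3=\gamma\chi_1\chi_2\chi_3,\quad \sigma=\frac1{\sqrt{\gamma^2+4}},\quad \rho=\frac{1-\gamma\sigma}2.\tag{2}$$
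Firebolt takes logarithms of these equations and solves a linear system with design matrix $M^*$. Suppose that $\rho<1/2$ and all LFs are better than random. Let $\omega_{\min}$ bound from below $\mathrm{Var}(y)$ and the positive two-way and three-way covariances. Theorem 1 of Kuang et al. (2022) states that, for large enough $n$,
$$\mathbb E\|\hat\mu-\mu^*\|_2=\mathcal O\Big(\frac{\sigma_{\min}^{-1}(M^*)+1}{\omega_{\min}^2}\cdot\frac{p^5}{\sqrt n}\Big).\tag{3}$$

## 3 INSTANCE-OPTIMAL WEAK SUPERVISION

We define the model and its error benchmark in Section 3.1 and the estimator in Section 3.2.

### 3.1 Label Model

**Problem Formulation** Block $b$ takes values in a known set of at least two vote patterns. It has an arbitrary law $P_1^b$ on positives and $P_0^b$ on negatives. We observe $n\ge3$ independent draws from
$$P=(1-\rho)P_0+\rho P_1,\qquad P_0=\textstyle\bigotimes_bP_0^b,\qquad P_1=\bigotimes_bP_1^b .$$
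We use $P$ for both the model and its law of votes. The marginal law $P^b$ of block $b$ is positive on every pattern. This family contains the Ising models of Firebolt. For a second model $Q$ with parameters $(\rho',c')$, the loss is
$$D(P,Q)=|\rho-\rho'|+\min_\pm\|c\pm c'\|_\infty .$$
The global sign allows for swapping the class names. If the LFs are better than random, one simply reports $|c'_j|$.

**Assumption** A model has *overlap* $\kappa\in(0,1/2]$ if
$$P_0^b\ge\kappa P^b\quad\text{and}\quad P_1^b\ge\kappa P^b\qquad\text{for every }b.$$
Equivalently, observing one block never reduces the probability of a class below $\kappa$ times its prior. A better-than-random LF with precision and recall at most $1-\kappa$ satisfies this, whatever its coverage and whatever $\rho$ is. Its likelihood ratio may be of order $1/\rho$.

**Relative Coordinates** In each block, fix a most likely pattern $0_b$. Call the other patterns *features*, index them by $i$, and let $d$ be their total number. For conditionally independent LFs, $d=p$. Let $X_i$ be the indicator of feature $i$, and put
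$$m_i=\mathbb EX_i,\qquad u_i=\mathbb E[X_i\mid Y=1]-m_i,\qquad r=\frac\rho{1-\rho}.$$
Then $\mathbb E[X_i\mid Y=0]=m_i-ru_i$, so $(r,m,u)$ determines the model. Define the scale
$$s_i=|u_i|+m_i\max\{|u_j|:j\text{ in the block of }i\}.$$
For $t=(t_0,(t_i))\in\mathbb R^{d+1}$ near zero, let $P_t$ have parameters $(re^{t_0},m,(u_i+s_it_i)_i)$. For any $t$, let $\dot P_t=\frac{d}{d\varepsilon}P_{\varepsilon t}|_{\varepsilon=0}$. The Fisher information is defined by $t^\top\mathcal It=\sum_\lambda\dot P_t(\lambda)^2/P(\lambda)$. Our benchmark is
$$\eta_n(P)=\sqrt{[(\mathrm{Id}+n\mathcal I)^{-1}]_{00}}=\max_{t\ne0}\frac{|t_0|}{\sqrt{\|t\|_2^2+n\,t^\top\mathcal It}}.\tag{4}$$

### 3.2 Learning the Label Model

Let $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We use the following result on selection by tests (Le Cam, 1973; Birgé, 2006). Given a finite family $\mathcal F$ and $n$ draws from any law $P$, one can select $P^\circ\in\mathcal F$ so that, with probability at least $1-1/n$,
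$$H^2(P,P^\circ)\le C\Big(\min_{F\in\mathcal F}H^2(P,F)+\frac{\log(n|\mathcal F|)}n\Big).$$
Let $\mathcal F$ consist of the mixtures whose weights and block probabilities are multiples of $1/(nd)$. Rounding costs $O(1/n)$ in total variation. The right side is therefore at most $h_n^2:=C_0d\log(nd)/n$, for an absolute $C_0\ge1$.

> **Algorithm 1** Label Model Learning
>
> **Input:** the votes, the blocks, and $\kappa$.
> 1. Select $P^\circ$ as above.
> 2. Form the set of models $Q$ with overlap $\kappa$, positive rate in $[1/n,1/2]$, and $H(Q,P^\circ)\le2h_n$. Zero probabilities are allowed.
> 3. Let $\hat P$ be a member with the smallest positive rate, or any model if the set is empty.
>
> **Output:** the parameters $(\hat\rho,\hat c)$ of $\hat P$.

## 4 THEORY

Throughout, $L=d\log(n)/\kappa$, and $C$ denotes an absolute constant.

**Label Model Parameter Estimation Error** Our main result has two halves.

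**Theorem 1.** *For every model $P$ with overlap $\kappa$ and every $n\ge3$, Algorithm 1 satisfies*
$$\mathbb E\,D(P,\hat P)\le L^C\rho\,\eta_n(P)+4/n .$$

**Theorem 2.** *For every such $P$ and $n$, there is a model $Q$ with overlap $\kappa/2$, the same block marginals, and positive rate $\rho'$, such that every estimator $\tilde\rho$ satisfies*
$$\max\{\mathbb E_P|\tilde\rho-\rho|,\ \mathbb E_Q|\tilde\rho-\rho'|\}\ge L^{-C}\rho\,\eta_n(P).$$

Thus Algorithm 1 competes, at each $P$, with an estimator that has been told the truth is one of two specific models. Neither theorem needs the LFs to be better than random or any covariance to be bounded below.

The difficulty is that $\mathcal I$ can be arbitrarily ill-conditioned, so Taylor remainders can overwhelm first-order terms. Some LFs may also be impossible to estimate to relative accuracy even when $\rho$ can be. We show that changes of the model are essentially exponentials of bounded operators. This lets us compare finite differences with derivatives without paying a condition number.

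**Corollary 1.** *Suppose the LFs are better than random.*

*(a) If $P$ has overlap $\kappa$, there is an estimator with*
$$\mathbb E\|\hat\mu-\mu^*\|_2\le Cp/\sqrt n+\sqrt p\,L^C\rho\,\eta_n(P).$$

*(b) Under the assumptions of (3), with no overlap condition, an estimator given $\omega_{\min}$ satisfies, for all $n\ge3$,*
$$\mathbb E\|\hat\mu-\mu^*\|_2\le\frac{C}{\sqrt n}\Big(p+\frac{\sqrt p\,\rho\log^C(2/\omega_{\min})}{\omega_{\min}}\Big).$$

Part (b) improves (3) in both $p$ and $\omega_{\min}$, and removes $\sigma_{\min}(M^*)$ and the threshold on $n$. It uses Theorem 1 only for three LFs at a time.

**A Closed Form** For a fixed number of LFs, the benchmark comes from a weighted version of Firebolt's linear system with one row for every subset of at least two LFs.

**Proposition 1.** *Suppose each block is one LF. Let $F_S=\prod_{j\in S}(X_j-m_j)$ and $\phi_k(r)=\sum_{l=0}^{k-2}(-r)^l$. For $|S|\ge2$ we have $z_S:=\mathbb EF_S=r\phi_{|S|}(r)\prod_{j\in S}u_j$. Up to constants depending only on $p$ and $\kappa$,*
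$$t^\top\mathcal It\asymp\sum_{|S|\ge2}\frac{\dot z_S(t)^2}{\mathbb EF_S^2},$$
*where $\dot z_S(t)$ is the derivative of $z_S$ in direction $t$.*

**The Price of Adaptation** The polynomial dependence on $d$ in Theorem 1 cannot be removed.

**Proposition 2.** *Let $d$ be large and $n=\lfloor d/100\rfloor$. For every estimator $\tilde\rho$, some model of $d$ conditionally independent LFs with overlap $1/2$ has $\mathbb E|\tilde\rho-\rho|\ge C^{-1}\sqrt d\,\rho\,\eta_n(P)$.*

## 5 A CASE STUDY

Consider a fixed number $p\ge3$ of conditionally independent LFs. Each fires with probability $q\le1/2$ on positives and $q/\Lambda$ on negatives, where $2\le\Lambda\le1/\rho$. The overlap is $1/2$. Constants in this section depend on $p$.

**Corollary 2.** *Let $\rho$ be below a constant depending on $p$. Put $w_k=\rho q^k\min\{1,\rho\Lambda^k\}$, and let $w$ be the second largest of $w_2,\dots,w_p$, counting ties. Then $\eta_n(P)\asymp(1+nw)^{-1/2}$.*

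The second largest weight appears because a single order cannot distinguish a change in $\rho$ from a change in $q$. Up to logarithms, $1/w$ samples are necessary and sufficient to estimate $\rho$ to small relative error.

| Regime | Samples needed | Samples for (3) to fall below $\rho$ |
|---|---|---|
| $\Lambda=2$ | $\rho^{-2}q^{-3}$ | $\rho^{-6}q^{-12}$ |
| $\Lambda\ge\rho^{-1/2}$ | $\rho^{-1}q^{-3}$ | $\rho^{-6}q^{-12}$ |
| $q=\frac12$, $\Lambda=\rho^{-1/(p-1)}$ | $\rho^{-1}$ | $\rho^{-6}$ |

In every row $\omega_{\min}\asymp\rho q^3$ and the balanced accuracies exceed $1/2$ by order $q$. A bound stated through the orders of these quantities cannot separate the rows.

In the last row $n\rho^2\eta_n^2\lesssim\rho$, which is the variance available from labeled data. Reaching it requires the highest-order moments.

**Corollary 3.** *In the last row, let $3\le k\le p-1$. Suppose an estimator is a differentiable function of the empirical moments of order at most $k$, and is consistent for the positive rate on all models near $P$. Then its asymptotic variance is $\gtrsim\rho^{(k-1)/(p-1)}$.*

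Firebolt is the case $k=3$.

## 6 CONCLUSION

We characterized the parameter estimation error of each two-class label model with overlap, at every sample size, by one entry of a regularized inverse Fisher information. The characterization accounts jointly for imbalance, coverage, precision and dependence within blocks. It also shows that low-order moments can discard most of the available information.

# Appendix

Appendix A covers related work, Appendix B contains the proofs, and Appendix C states the limitations.

## A Related Work

**Comparison to Weak Supervision Guarantees** The closest work is Kuang et al. (2022). Like Ratner et al. (2019) and Fu et al. (2020), it analyzes a low-order moment estimator through minimum correlations. Jaffe et al. (2015) prove an asymptotic $n^{-1/2}$ rate for the class balance. We are not aware of an earlier characterization for this model that holds for each instance and each $n$.

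**Comparison to Crowdsourcing and Mixture Models** Zhang et al. (2016) attain the labeled rate when there are enough workers to recover every label. They assume confusion probabilities bounded below and a sample size polynomial in the inverse class weight. We borrow their device of adding noise to the votes in Corollary 1(b).

Bonald and Combes (2017) give minimax results for symmetric errors. Gordon et al. (2023) give near-optimal worst-case bounds under separation. Cai et al. (2007) find minimax rates for a rare Gaussian component with a known null. Abraham et al. (2023) obtain nonasymptotic minimax rates for nearly degenerate two-state hidden Markov models by reparametrization, which is close in spirit to Appendix B.3.

**Sources of Techniques** Two-point benchmarks come from Donoho and Liu (1991) and Cai and Low (2015), and (4) has the form of the van Trees bound (Gill and Levit, 1995). Minimizing a functional over a confidence set follows Donoho (1988). The degree decomposition is due to Hoeffding (1948), and averaging a norm over a group is Weyl's unitary trick. The monomial structure of two-component product mixtures is known algebraically (Michałek et al., 2015). The new step is to control this structure in the statistical metric with only polynomial loss (Appendix B.4).

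## B Extended Theoretical Results

**Notation** Write $h=n^{-1/2}$ and $\eta=\eta_n(P)$. The relation $a\preceq b$ means $a\le L^Cb$. Since $L\ge6$, it absorbs absolute constants. A quantity is *small* if it is at most $L^{-C'}$, where the absolute constant $C'$ is large enough for the finitely many estimates that follow. A quantity that is not small is $\succeq1$.

For a signed measure $\nu$ and a positive measure $R$, put $\|\nu\|_R^2=\sum\nu^2/R$ and $\langle\nu,f\rangle=\sum\nu f$. Let $\beta_i$ be the point mass at feature $i$ minus the point mass at $0_b$. Put
$$u^b=\sum_{i\in b}u_i\beta_i,\qquad \dot u^b=\sum_{i\in b}s_it_i\beta_i .$$
Thus $P_1^b=P^b+u^b$ and $P_0^b=P^b-ru^b$. Note that $K\le d$ and $P^b(0_b)\ge1/d$. Primes refer to $Q$. By (4), there is a direction $t^*$ with
$$t_0^*=\eta,\qquad\|t^*\|\le1,\qquad\|\dot P_{t^*}\|_P\le h.$$

### B.1 Auxiliary Lemmas

**Lemma 1.** *We have $|\dot P_t|\preceq\|t\|P$ pointwise, and $\eta\succeq\min\{1,h/\sqrt\rho\}$. If $a$ is small, $re^{-a}\le r'\le r$ and $|u_i'-u_i|\le as_i$, then $(r',m,u')$ is a model with overlap $\kappa/2$ whose law is at most $2P$.*

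*Proof.* Overlap gives $|u^b|\le2P_1^b/\kappa$ and $r|u^b|\le2P_0^b/\kappa$. Since $s_i\le|u_i|+m_i$, we get $s_i\preceq P_1^b(i)$ and $rs_i\preceq P_0^b(i)$. Both class laws give $0_b$ mass at least $\kappa/d$. So the perturbation in the last claim changes every class weight and conditional probability by a relative amount $\preceq a$, which proves that claim. The same bounds give the first claim, because
$$\dot P_t=\rho P_1\Big[(1-\rho)t_0+\sum_b\frac{\dot u^b}{P_1^b}\Big]-(1-\rho)P_0\Big[\rho t_0+\sum_b\frac{r(t_0u^b+\dot u^b)}{P_0^b}\Big].$$
For $t=(1,0,\dots,0)$, this measure has total variation $\preceq\rho$. Hence $\mathcal I_{00}\preceq\rho$, and (4) gives the second claim. □

**Lemma 2.** *Let $h$ be small, and let $Q$ have overlap $\kappa$ and $H(P,Q)\preceq h$. There is a model $\tilde Q$ with positive rate $\rho'$, overlap $\kappa/2$ and block marginals $P^b$, such that $H(Q,\tilde Q)\preceq h$ and $D(Q,\tilde Q)\preceq h\sqrt{\rho'}$.*

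*Proof.* Use the features of $P$ for $Q$ as well. Let $\theta_i=\min\{1,m_i/m_i'\}$, and give $\tilde Q$ the parameters $(r',m,(\theta_iu_i')_i)$. Fix a block, let $l\in\{0,1\}$ denote the class, and put $H_l^2=\sum_{i\in b}\big(\tilde Q_l^b(i)^{1/2}-Q_l^b(i)^{1/2}\big)^2$.

If $m_i'>m_i$, both class probabilities of feature $i$ are multiplied by $\theta_i$. Otherwise $m_i-m_i'$ is added to two probabilities that are at least $\kappa m_i'$. In either case $\tilde Q_l^b(i)\ge\kappa m_i$, and
$$(1-\rho')H_0^2+\rho'H_1^2\le\kappa^{-1}\sum_{i\in b}\big(\sqrt{m_i}-\sqrt{m_i'}\big)^2\preceq h^2 .$$

The pattern $0_b$ has $Q_l^b$-mass at least $\kappa P^b(0_b)-L^Ch$, and it loses at most $\sum_i(m_i-m_i')_+\preceq h$. This gives overlap $\kappa/2$. Its mass changes by at most $2H_l$, so it contributes $\preceq H_l^2$ to the squared Hellinger distance. Subadditivity over blocks and convexity over classes give $H(Q,\tilde Q)\preceq h$.

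Finally, $\rho'|u_i'|\le\min\{\rho',m_i'\}\le\sqrt{\rho'm_i'}$, so $\rho'|u_i'|(1-\theta_i)\preceq h\sqrt{\rho'}$. Each $c_j'$ is a signed sum of at most $d$ of the numbers $\rho'u_i'$. □

### B.2 Reduction to a Stability Bound

**Proposition 3.** *Let $P$ have overlap $\kappa$.*

*(a) If $Q$ has overlap $\kappa$, $1/n\le\rho'\le\rho$ and $H(P,Q)\le3h_n$, then $D(P,Q)\preceq\rho\eta$.*

*(b) Some $Q$ with overlap $\kappa/2$ and block marginals $P^b$ has $\|Q-P\|_P\le h/2$ and $\rho-\rho'\succeq\rho\eta$.*

*Proof of Theorem 1.* Since $D\le1$, the event $H(P,P^\circ)>h_n$ contributes at most $1/n$. Suppose it does not occur. If $\rho\ge1/n$, then $P$ is feasible in Algorithm 1, so $\hat\rho\le\rho$ and (a) applies. If $\rho<1/n$, then $H^2(P,P_0)\le2/n\le h_n^2$. The model with both class laws equal to $P_0$ and positive rate $1/n$ is then feasible. Hence $\hat\rho=1/n$, and $D\le3/n$ because $|c_j|\le\rho$ in every model. □

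*Proof of Theorem 2.* The model in (b) has $\mathrm{KL}(Q^{\otimes n}\|P^{\otimes n})\le n\|Q-P\|_P^2\le1/4$. Pinsker's inequality and Le Cam's two-point bound give a risk of at least $(\rho-\rho')/4$. □

In (a) we always have $D\le3\rho$, so we may assume that $\eta$ is small. Lemma 1 then gives $h\preceq\eta\sqrt\rho$, and Lemma 2 changes $D$ by $\preceq\rho\eta$. It therefore suffices to prove (a) under the following conditions:
$$\eta\text{ is small},\quad Q\text{ has overlap }\kappa/2,\quad Q^b=P^b,\quad 1/n\le\rho'\le\rho,\quad H(P,Q)\preceq h.\tag{5}$$
Appendix B.4 treats small $\rho$ and fixes the meaning of "small" for $\rho$. Appendix B.3 treats the remaining case.

### B.3 Analyzing a Common Positive Class

Here $\rho\succeq1$. Put $v^b=\sqrt r\,u^b$, so that block $b$ has conditional law $P^b+Zv^b$. The function $v^b/P^b$ is the conditional mean of $Z$ given the block. Hence $|v^b/P^b|\preceq1$ and $\chi_b:=\|v^b\|_{P^b}\le1$. Order the blocks so that $\chi_1\ge\chi_2\ge\cdots$, and let $\Delta=\chi_1\chi_2\chi_3$.

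**Lemma 3.** *Every model $Q$ with block marginals $P^b$ has $D(P,Q)\preceq H(P,Q)/\Delta$.*

*Proof.* Write $H=H(P,Q)$. We may assume that $\Delta>0$ and that $\varepsilon=H/\Delta$ is small. From $Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2$ we get
$$|\langle Q-P,F\rangle|\le2H\|F\|_{L^2(P)}+H^2\|F\|_\infty .$$
For $b\le3$, let $f_b=v^b/(\chi_bP^b)$ and $\chi_b'=\langle v'^b,f_b\rangle$. Let $F$ be $f_af_b$, or $f_1f_2f_3$, or $(X_i-m_i)f_b$, always with factors from different blocks. Conditional independence and $\mathbb E[f_b^2\mid Y]\le1/\rho$ give $\|F\|_{L^2(P)}\preceq1$. Also $\|F\|_\infty\preceq1/\Delta$. So each of these moments changes by $\preceq H$.

By (2), the pair moments give $|\chi_b'/\chi_b-\varsigma|\preceq\varepsilon$ for one common sign $\varsigma$. The triple moment then gives $|\varsigma\gamma'-\gamma|\preceq\varepsilon$. Since $\gamma,\gamma'\ge0$, it follows that $|\gamma'-\gamma|\preceq\varepsilon$. The last family of moments gives $|\varsigma v_i'-v_i|\preceq\varepsilon$, where $v_i=\sqrt r\,u_i$. To finish, note that $\rho$ and $\sigma$ are Lipschitz in $\gamma$ and that $\rho u_i=\sigma v_i$. □

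**Lemma 4.** *Let $P^{(x)}$ have positive rate $x$ and the same $P^b$ and $v^b$ as $P$. For small $a$ and $x\in[(1-a)\rho,\rho]$, it has overlap $\kappa/2$ and $\|\partial_xP^{(x)}\|_P\preceq\Delta$.*

*Proof.* Lemma 1 gives the overlap. Applied at $P^{(x)}$, it also gives $|\partial_xP^{(x)}|\preceq P^{(x)}\le 2P$. This suffices unless $\chi_3$ is small. In that case, let $Z_x$ be a standardized Bernoulli$(x)$ variable. Its moments of order at most two do not depend on $x$, so
$$\partial_xP^{(x)}=\sum_{|T|\ge3}\big(\partial_x\mathbb EZ_x^{|T|}\big)\bigotimes_{b\in T}v^b\bigotimes_{b\notin T}P^b,\qquad|\partial_x\mathbb EZ_x^k|\le L^{Ck}.$$
We have $P\ge P_0/2$, $\|v^b\|_{P_0^b}^2\le\chi_b^2/\kappa$ and $\|P^b\|_{P_0^b}^2\le1+\chi_b^2/\kappa$. All but two of the $\chi_b$ are small, so $\prod_b(1+\chi_b^2/\kappa)\preceq1$. Therefore
$$\|\partial_xP^{(x)}\|_P\preceq\sum_{|T|\ge3}\prod_{b\in T}L^C\chi_b\le K^3L^{3C}\Delta\prod_b(1+L^C\chi_b)\preceq\Delta.\qquad\square$$

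**Assembling the Bounds** The tangent of this path, scaled so that $t_0=1$, has $\dot u^b=-u^b/2$ and hence $|t_i|\le1/2$. So (4) gives $\eta\succeq\min\{1,h/\Delta\}$. Together with Lemma 3, this proves (a).

Next apply Lemma 3 to $P_{-\varepsilon t^*}$ and let $\varepsilon\downarrow0$. This gives $\eta\preceq h/\Delta$. Part (b) follows by taking $Q=P^{(x)}$ with $\rho-x=a\min\{\rho,h/\Delta\}$, where $a=L^{-C}$ is small.

### B.4 Analyzing a Rare Positive Class

Now $\rho$ is small. We first reduce the model to a multiplicative one, and then prove (b) and (a).

#### B.4.1 A Multiplicative Representation

The reference measure $R$ is either $P$, with $\rho_R=\rho$, or $P+Q$ for $Q$ as in (5), with $\rho_R=\rho'$. It is a sum of at most four weighted product laws $R_l$. Each weight is at least $\rho_R$, and each block law $\pi$ satisfies $\pi\ge\kappa P^b/2$.

By Cauchy–Schwarz, $\|\nu\|_R^2$ is the minimum of $\sum_l\|\nu_l\|_{R_l}^2$ over decompositions $\nu=\sum_l\nu_l$. Consequently, an operator acting on one block has $R$-norm at most the largest of its norms for these laws $\pi$.

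**Bounding the Elementary Operators** The signed measures on block $b$ have basis $P^b,(\beta_i)_{i\in b}$, with dual basis $1,(X_i-m_i)_{i\in b}$. For $i,j\in b$, define operators acting on that block by
$$\Pi_b\nu=\langle\nu,1\rangle P^b,\qquad A_i\nu=\langle\nu,X_i-m_i\rangle P^b,$$
$$U_b\nu=\langle\nu,1\rangle u^b,\qquad N_{ij}\nu=\langle\nu,X_j-m_j\rangle\beta_i,$$
and put $N_i=N_{ii}$. A map $\nu\mapsto\langle\nu,f\rangle\nu_0$ has $\pi$-norm $\|f\|_{L^2(\pi)}\|\nu_0\|_\pi$. Moreover,
$$\|P^b\|_\pi^2\le\frac2\kappa,\qquad\|\beta_i\|_\pi^2\le\frac1{\pi(i)}+\frac{2d}\kappa,\qquad\|X_i-m_i\|_{L^2(\pi)}^2\le\pi(i)+m_i^2 .$$
Together with the pointwise bounds on $u^b$ from Lemma 1, these give
$$\|\Pi_b\|_R,\ \|A_i\|_R,\ \|N_i\|_R,\ \|m_iN_{ij}\|_R\preceq1,\qquad\|U_b\|_P\preceq\rho^{-1/2}.\tag{6}$$

Define the degree projections
$$J_k=\sum_{|T|=k}\prod_{b\in T}(\mathrm{Id}-\Pi_b)\prod_{b\notin T}\Pi_b,\qquad J_{\ge k}=\sum_{l\ge k}J_l .$$
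Since $J_kP_0=(-r)^kJ_kP_1$, we have
$$P=\bigotimes_bP^b+\Psi_rG,\qquad G=rJ_{\ge2}P_1,\qquad\Psi_r=\sum_{k\ge2}\phi_k(r)J_k,\tag{7}$$
where $\phi_k(r)=(1-(-r)^{k-1})/(1+r)$ is the polynomial of Proposition 1. Put $g=\|J_{\ge3}G\|_P$.

**Lemma 5.**

1. *$\|J_0\|_R\preceq1$, and $\|J_k\|_R\le L^{Ck}\rho_R^{-(k-1)/2}$ for $k\ge1$.*
2. *For $0\le x\le\rho_R/(1-\rho_R)$, we have $\|\Psi_x-\mathrm{Id}\|_R\preceq\sqrt\rho$ on the range of $J_{\ge2}$.*
3. *For $0\le x\le r$, we have $\|\partial_x\Psi_xG\|_P\preceq g$.*

*Proof.* The operator $\prod_{b\notin T}\Pi_b$ maps $\nu$ to $\nu^T\otimes\bigotimes_{b\notin T}P^b$, where $\nu^T$ is the marginal on $T$. We have $R\ge P_0/2$ and $\prod_b\|P^b\|_{P_0^b}^2\le(1+4r/\kappa)^K\le2$. So the squared $R$-norm of the image is at most $4\|\nu^T\|_{P_0^T}^2$. This settles $k=0$.

A component of weight $a$ has block laws at most $P^b/a\le P_0^b/(\kappa a)$. For $|T|=k\ge1$, it follows that $R^T\le4\kappa^{-k}\rho_R^{1-k}P_0^T$. Also $\|\nu^T\|_{R^T}\le\|\nu\|_R$. Using (6) and summing over the at most $K^k$ sets $T$ proves part 1.

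On the range of $J_{\ge2}$, we have $(1+x)\Psi_x=\mathrm{Id}-\sum_{k\ge2}(-x)^{k-1}J_k$. The sum has norm at most $\sum_{k\ge2}L^{Ck}(2\sqrt{\rho_R})^{k-1}\preceq\sqrt\rho$. This proves part 2.

Since $\phi_2=1$, we have $\partial_x\Psi_x=-(1+x)^{-2}J_{\ge3}+\sum_{k\ge3}O(kx^{k-2})J_k$. By part 1, the $k$th term applied to $G$ has $P$-norm at most $L^{Ck}\rho^{(k-3)/2}g$. Summing proves part 3. □

In particular, $\|J_{\ge2}\|_R\preceq1$ and $\|J_{\ge3}\|_P\preceq\rho^{-1/2}$.

**Generators** A *generator* is an operator $\Gamma=t_0\mathrm{Id}+\sum_b\Gamma_b$, where $\Gamma_b$ is a linear combination of the $N_{ij}$ of block $b$. It commutes with every $\Pi_b$ and $J_k$. It *represents* $t$ if $\Gamma_bu^b=\dot u^b$ for all $b$. In that case $\Gamma G=\dot G_t$, the derivative of $G$ in direction $t$.

**Lemma 6.** *For every $t$,*
$$|t_0|\,g\preceq\rho^{-1/2}\|\dot G_t\|_P,\qquad\|\dot P_t-\dot G_t\|_P\preceq\sqrt\rho\,\|\dot G_t\|_P .$$

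*Proof.* In each block, let $j$ maximize $|u_j|$. Then $t$ is represented by
$$\Gamma_b=\sum_{i\in b}t_i\big(\mathrm{sgn}(u_i)N_i+m_i\,\mathrm{sgn}(u_j)N_{ij}\big).\tag{8}$$
Expanding $G=r\sum_{|T|\ge2}\bigotimes_{b\in T}u^b\bigotimes_{b\notin T}P^b$ shows that $U_bG=(\mathrm{Id}-\Pi_b)J_{\ge3}G$. Also $U_b\Gamma_b=0$, and $U_b$ commutes with $\Gamma-\Gamma_b$. Therefore
$$\Gamma_bJ_{\ge3}G=(\mathrm{Id}-\Pi_b)J_{\ge3}\Gamma G-U_b\Gamma G .$$
The right side has $P$-norm $\preceq\rho^{-1/2}\|\Gamma G\|_P$. The first claim now follows from $t_0J_{\ge3}G=J_{\ge3}\Gamma G-\sum_b\Gamma_bJ_{\ge3}G$.

For the second claim, (7) gives $\dot P_t=\Psi_r\dot G_t+t_0r\,\partial_r\Psi_rG$. Apply Lemma 5 and the first claim. □

Applied to $t^*$, Lemma 6 gives
$$\|\dot G_{t^*}\|_P\le2h,\qquad\eta g\preceq\rho^{-1/2}h.\tag{9}$$

#### B.4.2 Proof of Proposition 3(b)

Let $\Gamma$ be the generator (8) for $t^*$, so that $\|\Gamma\|_P\preceq1$. For a small $a=L^{-C}$, define $Q$ by
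$$r'=re^{-a\eta},\qquad m'=m,\qquad u'^b=e^{-a\Gamma_b}u^b .$$
Blocks with $u^b=0$ are unchanged. In the others, $m_is_j\le2s_i$ for the index $j$ in (8). So $\Gamma_b$ has norm at most 3 in the coordinate norm $\max_i|x_i|/s_i$, and $|u_i'-u_i|\le(e^{3a}-1)s_i$. By Lemma 1, $Q$ is a model with overlap $\kappa/2$.

By construction $G'=e^{-a\Gamma}G$. Hence
$$G'-G=-\int_0^ae^{-x\Gamma}\,\dot G_{t^*}\,dx,\qquad\text{so}\qquad\|G'-G\|_P\le4ah .$$
By (7),
$$Q-P=\Psi_{r'}(G'-G)+(\Psi_{r'}-\Psi_r)G.\tag{10}$$
Lemma 5 and (9) give $\|Q-P\|_P\preceq ah+ar\eta g\preceq ah$, which is at most $h/2$ for small $a$. Finally, $\rho-\rho'\ge a\rho\eta/4$. □

#### B.4.3 Proof of Proposition 3(a)

Assume (5). Put $R=P+Q$, $\vartheta=\log(r'/r)\le0$ and $\epsilon=\|G'-G\|_R$. Note that $|\vartheta|\preceq1$. Our plan is to construct a direction $t$ with $t_0=\vartheta$ and little Fisher information, and then apply (4).

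**Bounding $\epsilon$** We have $\|Q-P\|_R\le\sqrt2H(P,Q)\preceq h$ and $\|\cdot\|_R\le\|\cdot\|_P$. Identity (10) and Lemma 5 give
$$\epsilon\preceq h+\rho\min\{1,|\vartheta|\}\,g.\tag{11}$$

**Changing the Reference Measure** On $\{Q\le4P\}$ we have $R\le5P$. The complement has $P$-mass at most $H^2(P,Q)$. By Lemma 1,
$$\|\dot P_t\|_P\le\sqrt5\,\|\dot P_t\|_R+L^Ch\|t\| .$$
Lemma 6 lets us replace $\dot P_t$ by $\dot G_t$ and absorb the error on the left. Combining this with (4), we obtain for every $t$
$$\|\dot G_t\|_P\preceq\|\dot G_t\|_R+h\|t\|,\qquad|t_0|\preceq\eta\big(\|t\|+\|\dot G_t\|_R/h\big).\tag{12}$$

**Bounding $|u_i'-u_i|$** The operator $\Pi_b=\mathrm{Id}-\sum_{i\in b}N_i$ is a generator. It represents a direction with $t_0=1$ and $|t_i|\le1$. Since $\eta$ is small, (12) and Lemma 6 give
$$h\preceq\eta\|\Pi_bG\|_R,\qquad g\preceq\rho^{-1/2}\|\Pi_bG\|_R.\tag{13}$$
For $i\in b$, expanding $G$ shows that $J_{\ge2}A_iG=u_i\Pi_bG$, and likewise for $G'$. Thus
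$$(u_i'-u_i)\Pi_bG=(J_{\ge2}A_i-u_i'\Pi_b)(G'-G).$$
By (11) and (13),
$$|u_i'-u_i|\preceq\epsilon/\|\Pi_bG\|_R\preceq\eta+\sqrt\rho.\tag{14}$$

This controls absolute changes. Relative changes can still be large, so we now separate the coordinates where that may happen. Fix $\tau=L^{-C_1}$, with $C_1$ large enough for the next two steps. By (14), choosing the smallness thresholds for $\eta$ and $\rho$ after $C_1$ ensures that $|u_i'-u_i|\le\tau^{10}$.

Call feature $i$ *light* if $m_i+|u_i|\le\tau$, and *heavy* otherwise. Let $\bar u^b=\sum_{i\text{ heavy}}u_i\beta_i$, and define $\bar u'^b$ with the same indices. Call a block *strong* if one of its heavy features $j$ has $|u_j|\ge\tau^3$, and *weak* otherwise.

**Heavy Features of Strong Blocks** With $j$ as above, every heavy $i$ in the block has $s_i\ge|u_i|+m_i|u_j|\ge\tau^4$. Define
$$M_b=\sum_{i\text{ heavy}}\frac{u_i'-u_i}{|u_i|+m_i|u_j|}\big(\mathrm{sgn}(u_i)N_i+m_i\,\mathrm{sgn}(u_j)N_{ij}\big).$$
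Then $(\mathrm{Id}+M_b)\bar u^b=\bar u'^b$, and $\|M_b\|_R\preceq\tau^6$ by (6). Using the power series of the logarithm, put
$$B=\sum_{b\text{ strong}}\log(\mathrm{Id}+M_b),\qquad\text{so that}\qquad\|B\|_R\le1/8 .$$
In the maximum norm on coordinates, $M_b$ has norm at most $2\tau^6$. So for heavy $i$, coordinate $i$ of $\log(\mathrm{Id}+M_b)u^b$ is at most $4\tau^6\le s_i$ in absolute value. Its light coordinates vanish.

**The Remaining Features Are Almost Orthogonal** We construct a family $\mathcal N$ of idempotents. For each of the four laws $\pi$ of its block, each member will be within $L^C\sqrt\tau$ of a self-adjoint operator, with $C$ independent of $C_1$.

First, include $N_i$ for every light $i$. Here $\pi(i)\le2\tau$. The operator $N_i$ differs from the orthogonal projection onto the point mass at $i$ by at most
$$\sqrt{\pi(i)/\pi(0_b)}+m_i\|\beta_i\|_\pi\preceq\sqrt\tau .$$

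Next, consider a weak block. Its heavy features have $m_i\ge\tau/2$. On these features and on $0_b$, we have $|\pi/P^b-1|\preceq\tau$. Also $\|P^b-\pi\|_\pi^2\preceq\sum|P^b-\pi|\preceq\tau$. So $\Pi_b$ is within $L^C\sqrt\tau$ of the self-adjoint map $\nu\mapsto\langle\nu,1\rangle\pi$.

If $\bar u^b=0$, set $N_b^\parallel=0$. Otherwise let $\xi=\bar u^b/\|\bar u^b\|_{P^b}$. Let $\tilde f$ equal $\xi/P^b$ on the heavy features and on $0_b$, and equal $\tilde f(0_b)$ on the light features. Put
$$f=\tilde f-\langle P^b,\tilde f\rangle,\qquad N_b^\parallel\nu=\langle\nu,f\rangle\xi .$$
This operator is a combination of the $N_{ij}$ with $i,j$ heavy. It is idempotent, and it maps $u^b$ to $\bar u^b$. We have $|\tilde f(0_b)|\le\sqrt d$, and the light features have mass $\preceq\tau$ under both $\pi$ and $P^b$. It follows that $\|f-\xi/\pi\|_{L^2(\pi)}\preceq\sqrt\tau$. So $N_b^\parallel$ is within $L^C\sqrt\tau$ of the self-adjoint map $\nu\mapsto\langle\nu,\xi/\pi\rangle\xi$.

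For each weak block, include in $\mathcal N$ both $N_b^\parallel$ and
$$N_b^\perp=\mathrm{Id}-\Pi_b-\sum_{i\in b\text{ light}}N_i-N_b^\parallel .$$
The latter is close to self-adjoint because each term is, and $N_b^\perp u^b=0$.

The family $\mathcal N$ has at most $3d$ members. They commute with each other, with $B$, and with $J_{\ge2}$. Distinct members of one block have product zero.

The reflection $S=\mathrm{Id}-2N$ satisfies $S^2=\mathrm{Id}$, so $\|S\|_\pi^2\le1+\|S^*-S\|_\pi\|S\|_\pi$. Hence $\|S\|_R\le1+L^C\sqrt\tau$. Every element of the finite group generated by these reflections therefore has norm at most 2. Averaging $\|S\nu\|_R^2$ over the group gives a Hilbert norm $\|\cdot\|_\circ$ within a factor 2 of $\|\cdot\|_R$. In this norm the joint eigenspaces of $\mathcal N$ are orthogonal, and $\|B\|_\circ\le1/2$.

From here on, constants may depend on $C_1$.

**Taking the Logarithm** Call a member $N$ of block $b$ *active* if both $Nu^b$ and $Nu'^b$ have $\ell_1$-norm at least $h^2$. An active member has rank one. So $Nu'^b=\zeta_NNu^b$ for a real $\zeta_N$ with $\big|\log|\zeta_N|\big|\preceq1$.

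Every inactive member satisfies
$$\|NG\|_R\preceq h+\epsilon.\tag{15}$$
To see this, write $NG=J_{\ge2}\big(r\,Nu^b\otimes\bigotimes_{a\ne b}P_1^a\big)$, which gives $\|NG\|_R\preceq\|Nu^b\|_{P_1^b}$. For a light feature, $|N_iu^b|\preceq P_1^b$ by overlap. For $N_b^\parallel$, the same bound holds because every pattern in the support has mass $\succeq\tau$. In both cases $\|NG\|_R^2\preceq\|Nu^b\|_1$, and likewise $\|NG'\|_R^2\preceq\|Nu'^b\|_1$. One of the two is therefore $\preceq h^2$. Together with $N_b^\perp G=0$, this proves (15).

Define the generator
$$\Gamma=\vartheta\,\mathrm{Id}+\sum_{N\text{ active}}\log|\zeta_N|\,N+B .$$
We have $\|\Gamma\|_\circ\preceq1$. Since $|u_i|\le s_i$, and by the coordinate bound for $B$, it represents a direction $t$ with $t_0=\vartheta$ and $\|t\|\preceq1$.

For $\mathcal S\subseteq\mathcal N$, let $E_{\mathcal S}$ project onto the joint eigenspace on which exactly the members of $\mathcal S$ equal one. Suppose all members of $\mathcal S$ are active, and put $x=\vartheta+\sum_{N\in\mathcal S}\log|\zeta_N|$. Then
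$$E_{\mathcal S}G'=\pm e^{x+B}E_{\mathcal S}G,\qquad E_{\mathcal S}\Gamma G=(x+B)E_{\mathcal S}G.\tag{16}$$
The second identity is immediate. The first can be checked block by block on $Q_1=\bigotimes_b(P^b+u'^b)$:

- A block with one member $N\in\mathcal S$ contributes $\zeta_NNu^b$, which $B$ annihilates. A block with two or more members contributes zero.
- A weak block with no member in $\mathcal S$ contributes $P^b$.
- A strong block with no member in $\mathcal S$ contributes $P^b+\bar u'^b=(\mathrm{Id}+M_b)(P^b+\bar u^b)$.

For either sign, the function $F(z)=z/(\pm e^z-1)$ is holomorphic on the strip $|\mathrm{Im}\,z|\le1$ and is bounded there by $C(1+|z|)$. Cauchy's estimates on the unit disc around $x$, with $\|B\|_\circ\le1/2$, give $\|F(x+B)\|_\circ\le C(1+|x|)\preceq1$. By (16),
$$\|E_{\mathcal S}\Gamma G\|_\circ\preceq\|E_{\mathcal S}(G'-G)\|_\circ .$$
We sum the squares over these orthogonal eigenspaces. The remaining eigenspaces contribute at most $\|\Gamma\|_\circ^2\sum_{N\text{ inactive}}\|NG\|_\circ^2$. With (15), we conclude that
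$$\|\dot G_t\|_R=\|\Gamma G\|_R\preceq h+\epsilon.\tag{17}$$

**Assembling the Bounds** Equations (12), (17), (11) and (9) give
$$|\vartheta|\preceq\eta(1+\epsilon/h)\preceq\eta+\rho|\vartheta|\,\eta g/h\preceq\eta+\sqrt\rho\,|\vartheta| .$$
Since $\rho$ is small, $|\vartheta|\preceq\eta$. Then (11) and (9) give $\epsilon\preceq h$. Substituting this into (14) and using (13) gives $|u_i'-u_i|\preceq\eta$. Hence $|\rho'-\rho|\preceq\rho\eta$ and $|\rho'u_i'-\rho u_i|\preceq\rho\eta$ for every $i$. Therefore $D(P,Q)\preceq\rho\eta$. □

### B.5 Proofs of the Consequences

**Proof of Corollary 1** Estimate the observable moments empirically, at an expected $\ell_2$ cost of $O(p/\sqrt n)$. Substituting $\hat\rho$ and $|\hat c_j|$ into (1) proves (a).

For (b), write $\omega=\omega_{\min}$. It suffices to estimate $\rho$ and each $c_j$ with expected error $O\big(\rho\log^C(2/\omega)/(\omega\sqrt n)+1/n\big)$. For each $j$, choose a conditionally independent triplet containing it.

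Suppose first that $n<16\omega^{-4}$. Independently replace each of the three votes by a fair coin with probability $1/2$. The resulting model has $d=3$ and overlap $1/4$. Its covariances are at least $\omega/8$, and $c_j$ is halved. Differentiating (2) along $P_t$ shows that $\log\gamma$ has derivative $O(\|\dot P_t\|_P/\omega)$. Since $d\log r/d\log\gamma=-2(1-2\rho)$, we get $\eta_n\le C/(\omega\sqrt n)$. Now apply Theorem 1.

If $n\ge16\omega^{-4}$, substitute the empirical central moments into (2) and clip the estimates to $[0,1]$, returning zero if they are undefined. The largest error $e$ of the four moments has $\mathbb Ee^2\le C/n$. When $e\le\omega/2$, the relative errors of $\gamma$, $\sigma$, $\rho$ and $c_j$ are $O(e/\omega)$. The complementary event has probability $O(1/(n\omega^2))$. This is $O(\rho/(\omega\sqrt n))$, because $\rho\ge\omega/4$. □

**Proof of Proposition 1** Identity (7) holds for every $\rho$ and gives the formula for $z_S$. The projection $\prod_{j\in S}N_j\prod_{j\notin S}\Pi_j$ has the form $\nu\mapsto\langle\nu,F_S\rangle\beta_S$. Its norm, which equals $\|F_S\|_{L^2(P)}\|\beta_S\|_P$, lies between $1$ and $(1+\sqrt{2/\kappa})^p$. These $2^p$ projections sum to the identity, so
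$$\|\nu\|_P^2\asymp\sum_S\langle\nu,F_S\rangle^2/\mathbb EF_S^2 .$$
Take $\nu=\dot P_t$. The terms with $|S|\le1$ vanish. □

**Proof of Corollary 2** For $|S|=k$, we have $z_S\asymp\rho q^k$ and $\mathbb EF_S^2\asymp(q/\Lambda)^k+\rho q^k$. So $z_S^2/\mathbb EF_S^2\asymp w_k$. By (4), $\eta_n^{-2}$ is the minimum of $\|t\|^2+n\,t^\top\mathcal It$ subject to $t_0=1$. By symmetry and convexity, the other coordinates may be taken equal. Proposition 1 then gives
$$\eta_n^{-2}\asymp\min_x\Big[1+x^2+n\sum_{k=2}^pw_k(a_k+kx)^2\Big],\qquad a_k=1+\frac{r\phi_k'(r)}{\phi_k(r)}=1+O(\rho).$$
A bounded $x$ cancels the term of largest weight, which gives the upper bound on $\eta_n^{-2}$. For $k\ne l$ we have $|la_k-ka_l|\ge1/2$, so one of $|a_k+kx|$ and $|a_l+lx|$ is at least $1/(4p)$. Applying this to the two largest weights gives the lower bound. □

**Proof of Corollary 3** By the delta method, the asymptotic variance is $\mathbb E\psi^2$ for a centered polynomial $\psi=\sum_{|S|\le k}\psi_SF_S$. Consistency gives $\sigma^2t_0=\sum_S\psi_S\dot z_S(t)$. The adjoints of the projections in the proof of Proposition 1 are bounded, so $\sum_S\psi_S^2\,\mathbb EF_S^2\lesssim\mathbb E\psi^2$.

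Choose the symmetric $t$ with $t_0=1$ that cancels order $k$. Cauchy–Schwarz gives $\rho^2\lesssim\mathbb E\psi^2\cdot\max_{2\le l<k}w_l$. This maximum has order $\rho^{2-(k-1)/(p-1)}$. □

**Proof of Proposition 2** For $\rho\in\{1/4,1/3\}$ and $\varsigma\in\{-1,1\}^d$, let $\mathbb E[\lambda_j\mid Y]=\varsigma_jZ/\sqrt d$. For large $d$, the overlap is at least $1/2$.Split the LFs into three nearly equal groups, and let $f_a$ be the sum of $\varsigma_j\lambda_j/\sqrt d$ over group $a$. These functions have bounded conditional second moments. The identities (2) hold for them, with both moments bounded away from zero. Differentiating gives $|t_0|\le C\|\dot P_t\|_P$, so $\eta_n\le C/\sqrt n=O(d^{-1/2})$.

Now fix $\rho$, draw $\varsigma$ uniformly, and compare the law of the sample with the uniform law. Let $(\varsigma',Z')$ be an independent copy of $(\varsigma,Z)$, and put $\xi=\langle\varsigma,\varsigma'\rangle/d$. The variable $ZZ'$ is centered and bounded by 3. Hoeffding's lemma therefore gives
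$$1+\chi^2=\mathbb E_{\varsigma,\varsigma'}\Big[\mathbb E_{Z,Z'}\prod_j\Big(1+\frac{ZZ'\varsigma_j\varsigma_j'}d\Big)\Big]^n\le\mathbb Ee^{9n\xi^2/2}\le\Big(1-\frac{9n}d\Big)^{-1/2}\le1.05 .$$
So the averaged sample laws for the two values of $\rho$ are within total variation $1/4$ of each other. Le Cam's bound gives an expected error of at least an absolute constant for some $(\rho,\varsigma)$. □

## C Discussion

**Limitation** Our results are statistical. Algorithm 1 uses exhaustive search, and we give no polynomial-time implementation or experiments. The exponent in $L^C$ is large and not optimized. Proposition 2 shows only that some power of $d$ is necessary when the signs of the LFs are unknown.

Theorems 1 and 2 require known blocks and overlap. Because block laws are arbitrary, $d$ can be exponential in the size of a block. The theorems can be applied to any subset of the LFs, and are then optimal for that subset. When a block contains several LFs, the alternative in Theorem 2 need not be an Ising model, so further Ising constraints could allow a smaller error. For conditionally independent LFs the two families coincide.
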